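\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Id}{\mathbf I}
\newcommand{\Law}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{The Cost of an Independent Sample after Learning a Preconditioner in MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the amortised number of gradient queries needed for an independent sample from a log-concave distribution on $\R^d$. Let $\Sigma_\pi$ be the covariance of the target, $\F$ its Fisher matrix, and $\tau=\tr(\Sigma_\pi\F)$. We give a Markov chain sampler that learns its own covariance preconditioner and outputs $N$ points, jointly within $\varepsilon$ of an IID sample in total variation, using
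\[
\tilde O\big(d^{5/2}+N\min\{d,\sqrt\tau\}\big)
\]
queries. Neither smoothness nor strong convexity is assumed. In particular the cost per sample is always nearly linear in the dimension, whereas the standard general bounds are quadratic even from a warm start. The coefficient of $N$ is optimal among all algorithms, so in the worst case no nonlinear preconditioner improves on the covariance. As an application, after preprocessing, an independent uniform point of a polytope with $m$ facets costs $\tilde O(md)$ arithmetic operations. The proof combines an entropy inequality for a particle bouncing on the graph of the potential with a transport inequality that every log-concave measure satisfies on average.
\end{abstract}

\section{Introduction}

This article is about the cost of drawing many independent samples from a \emph{target} $\pi\propto\exp(-U)$ on $\R^d$ whose \emph{potential} $U:\R^d\to\R$ is convex. A \emph{query} at $x$ returns $U(x)$ and a subgradient, written $\nabla U(x)$. Adaptive Markov chain Monte Carlo (MCMC) methods commonly learn one of two matrices \cite{haario,titsias},
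\[
\Sigma_\pi:=\operatorname{Cov}_\pi(X),\qquad \F:=\E_\pi[\nabla U(X)\nabla U(X)^\top],
\]
and use it to change coordinates.

Hird, Maire and Negrea \cite{hmn} proposed to judge such a scheme by the total cost of $N$ approximately independent samples, so that the cost of learning is shared among them. Their bounds have the form $T_{\rm learn}+T_{\rm collect}$. They require $m\Id\preceq\nabla^2U\preceq L\Id$. The first term is polynomial in the condition number $\kappa=L/m$, and the second is polynomial in the condition number $\kappa_M$ left after preconditioning with $M$. For many ordinary targets, such as those with logistic or Laplace factors, $\kappa_M$ is infinite for every $M$. Nor do upper bounds say whether something better than a matrix could have been learned. We therefore ask:
\begin{center}
\emph{Once the cost of learning is amortised, how much does an independent sample cost, and is a linear preconditioner enough to attain that cost?}
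\end{center}
Theorems \ref{thm:total} and \ref{thm:lower} answer both parts in terms of the two matrices above.

\begin{defn}
The \emph{standardised Fisher information} of $\pi$ is $\tau:=\tr(\Sigma_\pi\F)$.
\end{defn}

This quantity is affine invariant. It is at least $d$, with equality for Gaussians, and it involves no supremum over the state space. We show that an independent sample costs $\min\{d,\sqrt\tau\}$ queries, up to logarithmic factors, and that the covariance preconditioner attains this cost.

There are two obstacles. The first is that the chain must move ballistically, although no step size is safe for a numerical integrator. We use a particle that falls under gravity and bounces off a softened graph of $U$. Convexity alone lets us simulate it exactly.

The second is that independence is much stronger than decorrelation. A spectral gap controls the effective sample size. But conditionally on its previous output the chain starts from a point mass, and the usual passage from a spectral gap to mixing then loses a factor of order $d$. In \cite{hmn} this is avoided by assuming a Wasserstein contraction. We show that, for every log-concave target, the Langevin diffusion contracts \emph{on average over stationary starting points}. We use this to prove that the mutual information between two states of our chain decays geometrically, down to a negligible error.

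\subsection{Related Work}

General log-concave sampling has mostly been studied with evaluation queries \cite{lv07}. In isotropic position the cost is $\tilde O(d^2)$ from a warm start \cite{kv24} and $\tilde O(d^{5/2})$ from a cold start \cite{kv26}. Convex bodies can be rounded with $\tilde O(d^3)$ membership queries \cite{lpst}. Our oracle is stronger, but we know of no published subquadratic bound for general log-concave targets that uses it. For Lipschitz potentials, proximal samplers cost the Poincar\'e constant times the squared Lipschitz constant from a warm start; see \cite{ccdr}. After whitening, our bound is the square root of this, with the Lipschitz constant replaced by an average. Our learning phase is a plain form of Gaussian cooling \cite{cv}, which Hofgard and Lindsey \cite{hl} have used for mass matrix estimation.

For smooth, strongly log-concave targets, known bounds include $\tilde O(\kappa d^{1/5})$ and, from a warm start, $\tilde O(\sqrt\kappa\,d^{1/4})$; see \cite[Table 1]{cclz}. When $\kappa=2$, $d^{o(1)}$ queries suffice for constant accuracy \cite{openai}. These are better than our bound when $\kappa$ is small. The lower bounds of \cite{cdlln,zs} concern one sample. Those based on Gaussians do not survive amortisation, since $d+1$ gradients determine a Gaussian.

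Our process uses the reflections of the bouncy particle sampler \cite{bvd} along a Hamiltonian flow, as in \cite{vanetti}. It is a soft version of the billiard walk \cite{gp}, and lifting to the epigraph is used in \cite{kv24}. The $L^2$ theory of such processes is developed in \cite{luwang,el}. Pairing the velocity with the Brenier displacement is an idea of Lu \cite{lu} for underdamped Langevin dynamics; see \cite{msww} for randomised Hamiltonian Monte Carlo. Those works concern idealised dynamics, and their exponential rates need a log-Sobolev or Talagrand inequality. Our averaged contraction uses the operator of Helffer and Sj\"ostrand \cite{hs}, and is in the spirit of the averaged Lipschitz bounds of Mikulincer and Shenfeld \cite{ms}. The example showing sharpness adapts Nazarov's random polytope \cite{nazarov}.

\subsection{Notation}

The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The law of $X$ is $\Law(X)$, and $I(X;Z)$ is mutual information. The Poincar\'e constant of $\nu$ is the least $P$ such that $\Var_\nu f\le P\,\E_\nu|\nabla f|^2$ for all $f$. Preconditioning with a positive definite $M$ means working in the coordinates $M^{1/2}x$. We call $M$ \emph{adequate} for $\pi$ if
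\[
512^{-1}\Id\preceq M^{1/2}\Sigma_\pi M^{1/2}\preceq512\,\Id .
\]
The notation $\tilde O$ hides powers of $\log(BdN/\varepsilon)$, with $B$ as in Assumption \ref{ass:crude}. Arithmetic and standard random variables are exact.

\section{Sampling Algorithms}

Append a height $y$ to the position $x$. For $z=(x,y)\in\R^{d+1}$ define
\begin{equation}\label{eq:lift}
q(z):=U(x)-\sqrt d\,y,\qquad G:=e^q,\qquad W(z):=\sqrt d\,y+G(z),\qquad \nu\propto e^{-W}.
\end{equation}
Changing variables from $y$ to $G$ shows that, under $\nu$, $x\sim\pi$ and $G\sim\mathrm{Exp}(1)$ are independent.

The \emph{epigraph process} has state $(z,v)\in\R^{d+1}\times\R^{d+1}$. Between bounces it follows the parabola $\dot z=v$, $\dot v=-\sqrt d\,e_{d+1}$. At rate
\[
\lambda(z,v):=(v\cdot\nabla G(z))_+
\]
the velocity is reflected to $v-2(v\cdot u)u$, where $u:=\nabla q/|\nabla q|$.

Along a parabola $x$ is affine and $y$ is concave, so $q$ is convex in time. Hence the rate $\lambda=e^q(\dot q)_+$ is \emph{nondecreasing between bounces}. One query at the end of an interval therefore bounds the rate on the whole interval, and the following procedure is exact.

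\begin{alg}[Next bounce]\label{alg:bounce}
\emph{Input:} the rate $\lambda(\cdot)$ along the current parabola, and a horizon $b$. Set $s=0$ and $h=1$, and repeat:
\begin{enumerate}
\item Put $s'=\min\{s+h,b\}$ and evaluate $\bar\lambda=\lambda(s')$.
\item If $h\bar\lambda>1$, halve $h$ and return to step 1.
\item Draw a Poisson process of rate $\bar\lambda$ on $[s,s']$. Accept each point $t$ with probability $\lambda(t)/\bar\lambda$, and return the first accepted point if there is one.
\item If $s'=b$, report no bounce. Otherwise set $s=s'$.
\end{enumerate}
\end{alg}

Let $K$ be the Markov kernel on $\R^{d+1}$ that draws $v\sim\gamma:=\mathcal N(0,\Id_{d+1})$, runs the epigraph process for an independent $\mathrm{Exp}(1)$ time, and returns the final position.

\begin{alg}[Thinned preconditioned kernel $Q_{M,\pi}$]\label{alg:thin}
\emph{Input:} a point $x$, a preconditioner $M$ and a tolerance $\eta\in(0,1/2)$. Work in the coordinates $M^{1/2}x$.
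\begin{enumerate}
\item Take one random walk Metropolis step with proposal $\mathcal N(x,r^2\Id)$, where $r=\eta/(2040d)$.
\item Draw $E\sim\mathrm{Exp}(1)$ and set $y=(U(x)-\log E)/\sqrt d$.
\item Take $k=\lceil C\log^3(2d/\eta)\rceil$ steps of $K$ and return the $x$-component.
\end{enumerate}
\end{alg}

Learning the preconditioner needs crude information about scale, which enters only through logarithms.

\begin{ass}\label{ass:crude}
$U$ is convex, and a number $B\ge2$ is known such that $\E_\pi|X|^2\le B$ and $|\nabla U(x)|\le B(1+|x|)$ for all $x$.
\end{ass}

\begin{alg}[Learning and collecting]\label{alg:full}
\emph{Input:} $B$, $N$ and $\varepsilon$. Put $\eta=(\varepsilon/(BdN))^C$, $p=\lceil\log(1/\eta)\rceil$ and $N_{\rm learn}=\lceil Cdp^3\rceil$.
\begin{enumerate}
\item Minimise $U$ to accuracy $1$ over $\{|x|\le\sqrt B\}$ by the ellipsoid method. Move the origin to the point found, and replace $B$ by $4B^2$.
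\item Let $\pi_\theta\propto\exp(-U(x)-\theta|x|^2/2)$ and $\theta_0=4B^2d/\eta^2$. Put $\theta_{j+1}=\theta_j/(1+1/(p\sqrt d))$ while $\theta_j>1/B$, and end the sequence with $\theta_J=0$. Draw $x\sim\mathcal N(0,\Id/\theta_0)$ and set $M=\theta_0\Id$.
\item For $j=0,\dots,J$, take $2N_{\rm learn}+1$ steps of $Q_{M,\pi_{\theta_j}}$ from $x$, obtaining $Y_1,Y_2,\dots$. Set $x$ to the last of these points and
\[
M^{-1}=\frac1{2N_{\rm learn}}\sum_{i=1}^{N_{\rm learn}}(Y_{2i}-Y_{2i-1})(Y_{2i}-Y_{2i-1})^\top .
\]
\item Take $N$ steps of $Q_{M,\pi}$ from $x$ and output the $N$ states.
\end{enumerate}
The algorithm stops with an arbitrary output if a covariance estimate is singular or the query budget set in Section \ref{pf:total} is exceeded.
\end{alg}

\section{Main Results}

Our first result says that one step of $Q_{M,\pi}$ forgets a stationary starting point.

\begin{thm}\label{thm:kernel}
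Let $U:\R^d\to\R$ be convex with $\tau<\infty$, and let $M$ be adequate for $\pi$. Then $Q_{M,\pi}$ leaves $\pi$ invariant and
\[
\int\TV\big(Q_{M,\pi}(x,\cdot),\pi\big)\,\pi(dx)\le\eta .
\]
From $x\sim\pi$, the expected number of queries made in one step is at most
\[
C\min\{d,\sqrt\tau\}\,\log^3(2d/\eta)\,\log(2\tau).
\]
\end{thm}

The proof is in Section \ref{pf:kernel}. The kernel does not need to know $\tau$. Applying the theorem along the cooling schedule gives the total complexity.

\begin{thm}\label{thm:total}
Let Assumption \ref{ass:crude} hold, let $N\ge1$ and $\varepsilon\in(0,1/2)$, and put $\ell=\log(BdN/\varepsilon)$. The output of Algorithm \ref{alg:full} satisfies
\[
\TV\big(\Law(X_1,\dots,X_N),\pi^{\otimes N}\big)\le\varepsilon .
\]
Its expected number of queries is at most $T_{\rm learn}+T_{\rm collect}$, where
\[
T_{\rm learn}=Cd^{5/2}\ell^9,\qquad T_{\rm collect}=CN\min\{d,\sqrt\tau\}\,\ell^4 .
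\]
The expected number of additional arithmetic operations is at most $Cd^2$ times this bound.
\end{thm}

The proof is in Section \ref{pf:total}. The guarantee implies the approximately IID condition of \cite{hmn}. Indeed, project each output onto the ball of radius $C\sqrt B\log(1/\varepsilon)$. By the exponential tails of $\pi$, the result is within $\sqrt N\varepsilon'$ of $\pi^{\otimes N}$ in $W_2$, where $\varepsilon'=C\sqrt{B\varepsilon}\log(1/\varepsilon)$.

As a complement, the collection cost is sharp.

\begin{thm}\label{thm:lower}
Let $\tau_0\ge2d$ and $\min\{d,\sqrt{\tau_0}\}\ge C\log(2Nd)$. Consider the targets that satisfy Assumption \ref{ass:crude} with $B=2d$ and have $\tau\le\tau_0$. If the output of an algorithm is within $1/4$ of $\pi^{\otimes N}$ in total variation for each of them, then on one of them its expected number of queries is at least
\[
c\,N\min\{d,\sqrt{\tau_0}\}/\log(2Nd).
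\]
\end{thm}

The proof is in Section \ref{pf:lower}. The algorithm here is arbitrary. It may spend its queries on training a transport map, a position-dependent metric or a diffusion model. Thus, when also $N\ge d^2$, the minimax query complexity on this class is $\tilde\Theta(N\min\{d,\sqrt{\tau_0}\})$, with learning included.

\section{Application to Particular Targets}

\paragraph{Smooth, strongly log-concave targets.} Suppose $m_MM\preceq\nabla^2U\preceq L_MM$. Then $\F=\E_\pi\nabla^2U\preceq L_MM$, and $\Sigma_\pi\preceq(m_MM)^{-1}$ by the Brascamp--Lieb inequality. Hence $\tau\le d\kappa_*$, where $\kappa_*=\inf_M\kappa_M$. A sample therefore costs $\tilde O(\min\{d,\sqrt{d\kappa_*}\})$ queries. The high-accuracy bounds in \cite{hmn} use $\tilde O(d\kappa_M)$ evaluations of $U$ per sample, with $M=\Sigma_\pi^{-1}$ or $M=\F$.

\paragraph{Targets with no finite condition number.} Any invertible linear image of a product of logistic or Laplace laws has $\kappa_*=\infty$ and $\tau\le2d$. A sample costs $\tilde O(\sqrt d)$ queries, without knowledge of the linear map.

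\paragraph{Polytopes.} Here the dense matrix--vector product at each bounce can be removed, by the caching device of \cite{chalkis}.

\begin{cor}\label{cor:polytope}
Let $\mathcal P=\{x:a_i\cdot x\le1,\ i=1,\dots,m\}$ lie between the centred balls of radii $1/R$ and $R$. After preprocessing in expected time polynomial in $m$, $d$ and $\log(RN/\varepsilon)$, one can generate $N$ points, jointly within $\varepsilon$ in total variation of independent uniform points of $\mathcal P$, with
\[
N\,md\,\log^{O(1)}(2RdN/\varepsilon)
\]
expected arithmetic operations.
\end{cor}

The proof is in Section \ref{pf:polytope}. Up to logarithms, drawing a fresh point costs as much as checking its membership directly against a dense constraint matrix.

\section{Technical Overview}

\subsection{Proof Sketch of Theorem \ref{thm:kernel}}

The Metropolis step leaves only $\tilde O(d)$ nats of information about the starting point. We show that each step of $K$ removes an inverse polylogarithmic fraction of what remains.

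The epigraph process cannot increase relative entropy. So whatever information ends up in the velocity is lost from the position. If the final velocity is almost Gaussian given the final position, then gravity, the bounces and the pressure of the particles are almost in balance. Testing this balance against the optimal transport displacement shows that the position is almost at equilibrium. The precise statement is the following.

\begin{prop}\label{prop:entropy}
Let $U$ be convex with $\tau<\infty$. Let $z_0\sim\nu$, let $Z$ be a random vector with $I(z_0;Z)<\infty$, and let $z_1\sim K(z_0,\cdot)$ be drawn with fresh randomness. Put
\[
D=I(z_0;Z)-I(z_1;Z),\qquad w^2=\E\,W_2^2(\Law(z_1\mid Z),\nu).
\]
For every $\ell\ge1$,
\[
I(z_1;Z)\le C\ell^2D+\sqrt{2D}\,w+Ce^{-c\ell}.
\]
\end{prop}

The proof is in Section \ref{pf:entropy}. The constants do not depend on $d$, and this is the purpose of the lift \eqref{eq:lift}: the part of the potential handled by bounces is $G$, whose typical size is $1$. The exponential running time lets us use a single transport map, which is never differentiated in time. It remains to bound $w$ by the mutual information, which we do in Section \ref{sec:transport}.

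For the cost, the stationary bounce rate is at most $\E_\pi|\nabla U|+\sqrt d$. After whitening this is $O(\sqrt\tau)$ by Cauchy--Schwarz, and $O(d)$ by convexity.

\subsection{Proof Sketch of Theorems \ref{thm:total} and \ref{thm:lower}}

Consecutive targets in the cooling schedule overlap. A sample from one is thus a warm start for the next, and a covariance estimate for one is adequate for the next. Theorem \ref{thm:kernel} then supplies the independent samples needed to repeat this.

For the lower bound, we penalise a Gaussian near a Poisson set of obstacles. Each sample is surrounded by an empty ball that would ordinarily contain about $n$ obstacles, and the balls of different samples barely overlap. A query clears a region of expected Poisson mass at most one. Hence each sample needs about $n$ queries, while $\tau=\tilde O(d+n^2)$.

\section{An Averaged Wasserstein Contraction}\label{sec:transport}

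A log-concave measure need not satisfy Talagrand's inequality $W_2^2(\mu,\nu)\le C'\KL(\mu\|\nu)$ with any constant; the Laplace law is an example. However, the laws $\mu$ that arise by conditioning a stationary chain on its past have $\nu$ as their average. For such families the inequality holds with only a logarithmic loss.

\begin{prop}\label{prop:transport}
Let $\nu$ be a log-concave law on $\R^n$ with Poincar\'e constant at most $P$. Let $X\sim\nu$ and let $Z$ be any random vector. For every $t>0$,
\[
\E\,W_2^2(\Law(X\mid Z),\nu)\le2t\,I(X;Z)+4nP\,e^{-t/(2P)}.
\]
\end{prop}

The proof, in Section \ref{pf:transport}, shows that synchronously coupled Langevin diffusions from two independent stationary points have mean squared distance at most $2nPe^{-t/(2P)}$. The diffusion is used only in the analysis.

\section{Considerations for Practical Implementation}

\subsection{Can the Cost Be Predicted?}

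Unlike $\kappa_M$, the number $\tau$ is built from expectations under the target. It can be estimated from the positions and gradients that the learning phase already produces.

\subsection{Covariance or Fisher?}

For a general preconditioner, the analogue of $\tau$ is the largest variance multiplied by the mean squared gradient:
\[
\|M^{1/2}\Sigma_\pi M^{1/2}\|\cdot\tr(M^{-1}\F).
\]
Since $\Sigma_\pi\preceq\|M^{1/2}\Sigma_\pi M^{1/2}\|\,M^{-1}$, this product is at least $\tau$, with equality at $M=\Sigma_\pi^{-1}$. By this measure the covariance is the matrix to precondition with, and the Fisher matrix measures the difficulty that remains.

\section{Discussion}

With a learned covariance matrix, a Markov chain produces independent samples from a log-concave target at the best rate that any algorithm can guarantee in terms of $d$ and $\tau$.

The result has two limitations. It is amortised: we do not claim that $T_{\rm learn}$ is optimal, and we do not obtain a single sample from scratch with $\tilde O(d)$ queries. Also, the optimality is over a class of targets. Smoothness and other structure can make a particular target cheaper than $\sqrt\tau$.

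\appendix

\section{Results Concerning Log-Concave Measures}

We use the following known facts.
\begin{enumerate}
\item[(F1)] A log-concave law on $\R^n$ with covariance $\Sigma$ has Poincar\'e constant at most $C\|\Sigma\|\log(2n)$ \cite{klartag}.
\item[(F2)] If $\pi\propto e^{-U}$ is log-concave on $\R^d$, then $\Var_\pi U\le d$ \cite{fmw}.
\item[(F3)] A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$, and has mass at least $1/e$ on each side of its mean \cite{lv07}.
\item[(F4)] A log-concave vector satisfies $\mathbb P(|X|>t(\E|X|^2)^{1/2})\le e^{1-t}$ for $t\ge1$ \cite{lv07}. By truncation and the matrix Chernoff bound \cite{tropp}, the empirical second moment of $Cd\log^3(2d/\eta)$ independent copies of a centred log-concave vector with covariance $\Sigma$ lies between $\Sigma/2$ and $2\Sigma$ with probability at least $1-\eta$.
\end{enumerate}
When $\tau<\infty$, integration by parts gives $\E_\pi\nabla U=0$ and $\E_\pi[X\cdot\nabla U(X)]=d$. Cauchy--Schwarz in whitened coordinates then gives $\tau\ge d$. By convexity $\E_\pi U-U(x)\le\E_\pi[\nabla U(X)\cdot(X-x)]=d$ for every $x$, so
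\begin{equation}\label{eq:meanU}
\E_\pi U\le\inf U+d .
\end{equation}

\begin{lem}\label{lem:perimeter}
$\E_\pi|\Sigma_\pi^{1/2}\nabla U|\le\min\{45d,\sqrt\tau\}$.
\end{lem}
\begin{proof}
The second bound is Cauchy--Schwarz. For the first, assume that $\pi$ is centred with identity covariance. Let $|x'|\le1/9$. By (F3), the set $\{x:\nabla U(x')\cdot(x-x')\ge0\}$ has mass at least $1/e-1/9>1/4$, and $U\ge U(x')$ on it. So $U(x')\le\inf U+4d$, by \eqref{eq:meanU} and Markov's inequality. If $\nabla U(x)\ne0$, take $x'=\nabla U(x)/(9|\nabla U(x)|)$ to obtain
\[
|\nabla U(x)|/9\le U(x')-U(x)+x\cdot\nabla U(x)\le4d+x\cdot\nabla U(x).
\]
The outer inequality also holds if $\nabla U(x)=0$. Take expectations.
\end{proof}

\begin{lem}\label{lem:compare}
If two log-concave laws are within $1/2$ in total variation, then their covariances satisfy $\Sigma_2\preceq256\,\Sigma_1$.
\end{lem}
\begin{proof}
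Project onto a line, and let $\sigma_1,\sigma_2$ be the standard deviations. By Chebyshev's inequality, some interval of length $4\sigma_1$ has mass at least $3/4$ under the first law. It has mass at least $1/4$ under the second, so $4\sigma_1/\sigma_2\ge1/4$ by (F3).
\end{proof}

\section{Results Concerning the Epigraph Process}

Throughout this section $U$ is convex, $\tau<\infty$ and $\Pi:=\nu\otimes\gamma$. The subgradient is any fixed measurable selection. We write $\omega_s=(z_s,v_s)$ for the state.

\begin{lem}\label{lem:invariance}
Started from $\Pi$, the epigraph process does not explode and is stationary. In particular $\nu K=\nu$.
\end{lem}
\begin{proof}
Fix a time $t$ and bounce times $s_1<\dots<s_j<t$. The map $\omega_0\mapsto\omega_t$ is a composition of volume-preserving affine maps and of reflections of $v$ at fixed $z$. It is therefore a bijection preserving Lebesgue measure. The density of the corresponding path is
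\[
\Pi(\omega_0)\,\exp\Big(-\int_0^t\lambda(z_s,v_s)\,ds\Big)\prod_i\lambda(\omega_{s_i-}).
\]
The quantity $|v|^2/2+\sqrt d\,y$ is conserved. Also $\lambda(z_s,v_s)-\lambda(z_s,-v_s)=\frac d{ds}G(z_s)$ for almost every $s$, whichever subgradient is used. Hence
\[
\Pi(\omega_0)e^{-\int_0^t\lambda(z_s,v_s)ds}=\Pi(\omega_t)e^{-\int_0^t\lambda(z_s,-v_s)ds}.
\]
At a bounce from $v$ to $v'$ we have $\lambda(z,v)=\lambda(z,-v')$. So the path has the same density as its time reversal with negated velocities.

Integrate over the bounce times and sum over $j$. This shows that the law of $\omega_t$, restricted to non-explosion, is at most $\Pi$. The expected number of bounces by time $t$ is then at most $t\,\E_\Pi\lambda<\infty$. So there is no explosion, and $\omega_t\sim\Pi$.
\end{proof}

\begin{lem}\label{lem:cost}
From $z\sim\nu$, the expected number of queries in one step of $K$ is at most
\[
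C\big(\E_\pi|\nabla U|+\sqrt d\big)\log\big(2d+\E_\pi|\nabla U|^2\big).
\]
\end{lem}
\begin{proof}
Condition on the running time $S$ and on the starting state of one flight. Let $\sigma$ be the time at which this flight ends, by a bounce or at the horizon. Each pass through Algorithm \ref{alg:bounce} uses at most two queries in conditional expectation. There are at most $\sigma+2$ passes with $h=1$.

Suppose that a value $h<1$ is first reached at time $s$. Then $\lambda(\min\{s+2h,b\})>1/(2h)$. By monotonicity, this has two consequences.
\begin{itemize}
\item After two passes at this value of $h$, the rate exceeds $1/(2h)$. Each later pass either halves $h$ or ends the flight with probability at least $1-e^{-1/2}$. So the expected number of passes at this value is $O(1)$.
\item The integral of the rate from $s$ until the rate first exceeds $1/(2h)$ is at most $1$. So $\lambda(\sigma)\ge1/(2h)$ with conditional probability at least $1/e$.
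\end{itemize}
The expected number of values $h<1$ that are reached is thus at most $e\sum_{j\ge1}\mathbb P(\lambda(\sigma)\ge2^{j-1})$. The flight costs at most $C\,\E[1+\sigma+\log(1+\lambda(\sigma))]$.

Sum over flights. The durations add up to $S$, which has mean $1$. Bounces have intensity $\lambda$, and $\omega_S\sim\Pi$. So the total cost is at most
\[
C\,\E_\Pi\big[(1+\lambda)(1+\log(1+\lambda))\big]\le C\,\E_\Pi[1+\lambda]\,\big(1+\log\E_\Pi[(1+\lambda)^2]\big),
\]
by Jensen's inequality under the law proportional to $(1+\lambda)\Pi$. Finally $\nabla G=G\,(\nabla U,-\sqrt d)$, where $G\sim\mathrm{Exp}(1)$ is independent of $x$. Hence $\E_\Pi\lambda\le\E_\pi|\nabla U|+\sqrt d$ and $\E_\Pi\lambda^2=\E_\pi|\nabla U|^2+d$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:entropy}}\label{pf:entropy}

Let $S$ be the running time. Fix a value of $Z$ and let $\rho$ be the conditional law of $\omega_S$. Let $\mu$ be its position marginal and $\rho_z$ the conditional law of $v$ given $z$. Define
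\[
k(z)=\KL(\rho_z\|\gamma),\qquad V(z)=\E_{\rho_z}[vv^\top],\qquad \alpha(z)=2\,\E_{\rho_z}[(v\cdot u(z))_+^2].
\]
By Lemma \ref{lem:invariance}, data processing and the chain rule,
\begin{equation}\label{eq:dissipation}
\KL(\mu\|\nu)+\E_\mu k=\KL(\rho\|\Pi)\le\KL(\Law(z_0\mid Z)\|\nu).
\end{equation}
Averaged over $Z$, the process is stationary. The functions $W$, $|z|^2$ and
\[
(1+|z|)(1+|\nabla G|)(1+|v|^2)
\]
are $\Pi$-integrable. So for almost every $Z$ they are integrable under $\rho$ and under the initial law, and the entropies in \eqref{eq:dissipation} are finite. We work with such a value of $Z$.

\subsubsection{Balance of forces}

Let $\Phi:\R^{d+1}\to\R^{d+1}$ be smooth with bounded derivative, and put $\psi(z,v)=v\cdot\Phi(z)$. A bounce changes $\psi$ by $-2(v\cdot u)(u\cdot\Phi)$. So the generator $\mathcal A$ of the process satisfies
\[
\mathcal A\psi=v^\top\nabla\Phi\,v-\sqrt d\,\Phi_{d+1}-2(v\cdot u)_+^2\,\nabla G\cdot\Phi .
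\]
Since $S\sim\mathrm{Exp}(1)$, Dynkin's formula gives
\[
\E\psi(\omega_S)-\E\psi(\omega_0)=\int_0^\infty e^{-s}\,\E\mathcal A\psi(\omega_s)\,ds=\E_\rho\mathcal A\psi .
\]
The initial velocity is centred and independent of $z_0$, so $\E\psi(\omega_0)=0$. Therefore
\begin{equation}\label{eq:balance}
\E_\rho[v\cdot\Phi]=\E_\mu\big[\tr(V\nabla\Phi)-\sqrt d\,\Phi_{d+1}-\alpha\nabla G\cdot\Phi\big].
\end{equation}

Let $\nu_R$ be $\nu$ conditioned on the ball $B_R$ of radius $R$. Let $\nabla\varphi$ be the Brenier map from $\mu$ to $\nu_R$, with $\varphi$ convex and $R$-Lipschitz on all of $\R^{d+1}$. Apply \eqref{eq:balance} to $z-\nabla\varphi_\delta(z)$, where $\varphi_\delta$ is a mollification of $\varphi$.

As $\delta\to0$, $\nabla\varphi_\delta\to\nabla\varphi$ boundedly and almost everywhere. The matrices $\nabla^2\varphi_\delta\succeq0$ converge almost everywhere to the Alexandrov Hessian $\nabla^2\varphi$. From now on put $\Phi=z-\nabla\varphi(z)$. Fatou's lemma and dominated convergence give
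\begin{equation}\label{eq:balance2}
\E_\mu\big[\tr(V\nabla^2\varphi)-\tr V\big]\le-\E_\rho[v\cdot\Phi]-\E_\mu\big[\sqrt d\,\Phi_{d+1}+\alpha\nabla G\cdot\Phi\big].
\end{equation}

\subsubsection{From the balance to the entropy}

Gaussians maximise entropy for a given second moment, so $\tr V-(d+1)-\log\det V\le2k$. Applying $\log a\le a-1$ to the eigenvalues of $V\nabla^2\varphi$ then gives
\[
\log\det\nabla^2\varphi\le\tr(V\nabla^2\varphi)-\tr V+2k .
\]
The change of variables formula $\mu(z)=\nu_R(\nabla\varphi(z))\det\nabla^2\varphi(z)$ holds $\mu$-almost everywhere \cite{mccann}. It says that
\[
\log\frac{d\mu}{d\nu}(z)=\sqrt d\,\Phi_{d+1}(z)+G(z)-G(\nabla\varphi(z))+\log\det\nabla^2\varphi(z)-\log\nu(B_R).
\]
Combine these two displays with \eqref{eq:balance2}. The gravity terms cancel, leaving
\begin{equation}\label{eq:KL}
\KL(\mu\|\nu)\le2\E_\mu k-\E_\rho[v\cdot\Phi]+\E_\mu\big[G-G\circ\nabla\varphi-\alpha\nabla G\cdot\Phi\big]-\log\nu(B_R).
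\end{equation}

Put $b=\nabla q\cdot\Phi$. Convexity of $q$ gives $G\circ\nabla\varphi\ge Ge^{-b}$. So the integrand of the third term on the right of \eqref{eq:KL} is at most
\[
G\sup_{b\in\R}\,(1-e^{-b}-\alpha b)=G\,(1-\alpha+\alpha\log\alpha)\le G\,(\alpha-1)^2 .
\]
Also $|\E_{\rho_z}v|^2\le2k(z)$, so $|\E_\rho[v\cdot\Phi]|\le(2\E_\mu k)^{1/2}W_2(\mu,\nu_R)$. Letting $R\to\infty$,
\begin{equation}\label{eq:KL2}
\KL(\mu\|\nu)\le2\E_\mu k+(2\E_\mu k)^{1/2}W_2(\mu,\nu)+\E_\mu[G(\alpha-1)^2].
\end{equation}

\subsubsection{Averaging over $Z$}

Under $\gamma$, the variable $\xi=2(v\cdot u)_+^2-1$ is centred, and $\log\E e^{a\xi}\le Ca^2$ for $|a|\le1/8$. The variational formula for entropy gives $k\ge a(\alpha-1)-Ca^2$. Choosing $a=c(\alpha-1)/(1+\alpha)$ yields $(\alpha-1)^2\le C(1+\alpha)k$. Hence
\[
G(\alpha-1)^2\le C\ell^2k+G(1+\alpha^2)\,\mathbf 1\{G>\ell\text{ or }\alpha>\ell\}.
\]
After averaging over $Z$ we have $\omega_S\sim\Pi$. So $G\sim\mathrm{Exp}(1)$, and Jensen's inequality gives $\E e^{\alpha/8}\le\E_\Pi e^{(v\cdot u)_+^2/4}<2$. By H\"older's inequality the last term above has mean at most $Ce^{-c\ell}$.

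By \eqref{eq:dissipation}, the average of $\E_\mu k$ is at most $D$. The average of $\KL(\mu\|\nu)$ is $I(z_1;Z)$. Averaging \eqref{eq:KL2} and using Cauchy--Schwarz completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:transport}}\label{pf:transport}

Add an independent $\mathcal N(0,\delta\Id)$ vector to $X$. This does not increase $I(X;Z)$, increases $P$ by at most $\delta$, and changes each Wasserstein distance by at most $2\sqrt{\delta n}$. As we can let $\delta\to0$ at the end, we may assume that $\nu\propto e^{-W}$, where $W$ is smooth and convex and has bounded derivatives of each order at least two. Write $H=\nabla^2W$.

\subsubsection{A Poincar\'e inequality for vector fields}

Let $\Phi$ be a smooth bounded vector field with bounded derivatives, and put
\[
\mathcal E(\Phi)=\E_\nu\big[\|\nabla\Phi\|_F^2+\Phi^\top H\Phi\big],\qquad g=\nabla W\cdot\Phi-\operatorname{div}\Phi .
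\]
Integration by parts gives
\[
\E_\nu g^2=\E_\nu\big[\tr((\nabla\Phi)^2)+\Phi^\top H\Phi\big]\le\mathcal E(\Phi),\qquad \E_\nu\Phi=\E_\nu[(X-\E X)\,g].
\]
The covariance of $\nu$ is at most $P\Id$, so $|\E_\nu\Phi|^2\le P\mathcal E(\Phi)$. Adding the Poincar\'e inequality for each coordinate gives
\begin{equation}\label{eq:vector}
\E_\nu|\Phi|^2\le2P\,\mathcal E(\Phi).
\end{equation}
The field $\Phi$ need not be centred.

\subsubsection{Decay of the Jacobian}

Let $X_t^x$ solve $dX_t=-\nabla W(X_t)dt+\sqrt2\,dB_t$ from $x$, with the same Brownian motion for all $x$. Its Jacobian $J_t=\nabla_xX_t^x$ solves $\dot J_t=-H(X_t^x)J_t$. Put $A_t(x)=\E[J_t^\top J_t]$. This function is smooth, and it and its derivatives in $x$ are bounded on bounded time intervals. By the Feynman--Kac formula,
\[
\partial_tA=(\Delta-\nabla W\cdot\nabla)A-HA-AH,\qquad A_0=\Id .
\]
Apply \eqref{eq:vector} to the columns of $A_t$ and use $H\succeq0$:
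\[
\frac d{dt}\E_\nu\|A_t\|_F^2=-2\E_\nu\|\nabla A_t\|_F^2-4\E_\nu\tr(A_tHA_t)\le-\frac1P\E_\nu\|A_t\|_F^2 .
\]
Hence $\E_\nu\tr A_t\le(n\,\E_\nu\|A_t\|_F^2)^{1/2}\le ne^{-t/(2P)}$. For each Brownian path, apply the Poincar\'e inequality to the coordinates of $x\mapsto X_t^x$. This gives
\begin{equation}\label{eq:contraction}
\iint\E|X_t^x-X_t^{x'}|^2\,\nu(dx)\nu(dx')\le2P\,\E_\nu\tr A_t\le2nPe^{-t/(2P)}.
\end{equation}

\subsubsection{Transport result}

Let $\mu=\Law(X\mid Z)$, and let $\mu_s$ be its evolution under the diffusion. The squared $W_2$-speed of $\mu_s$ is at most its Fisher information relative to $\nu$, which equals $-\frac d{ds}\KL(\mu_s\|\nu)$ \cite{ov}. By Cauchy--Schwarz, $W_2^2(\mu,\mu_t)\le t\KL(\mu\|\nu)$.

Couple $\mu_t$ and $\nu$ through $(X_t^x,X_t^{x'})$, with $x\sim\mu$ and $x'\sim\nu$ independent. The average of $\mu$ is $\nu$, so $\E W_2^2(\mu_t,\nu)$ is bounded by \eqref{eq:contraction}. The triangle inequality gives the result. \qed

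\subsection{Proof of Theorem \ref{thm:kernel}}\label{pf:kernel}

We work in the preconditioned coordinates. Invariance follows from Lemma \ref{lem:invariance}.

\subsubsection{Cost}

Adequacy and Lemma \ref{lem:perimeter} give
\[
\E_\pi|\nabla U|\le\sqrt{512}\,\min\{45d,\sqrt\tau\},\qquad \E_\pi|\nabla U|^2\le512\,\tau .
\]
Since $\tau\ge d$, the cost bound follows by applying Lemma \ref{lem:cost} to each of the $k$ steps.

\subsubsection{Decay of mutual information}

Under $\nu$ we have $\Var y=(\Var_\pi U+\Var\log G)/d\le3$, by (F2). So $\nu$ is log-concave with covariance at most $515\,\Id$. By (F1), its Poincar\'e constant is at most $P:=C\log(2d)$.

Let $z_0=(X,y)\sim\nu$ and $Z=X+r\xi$, with $\xi$ an independent standard Gaussian. Let $z_1,z_2,\dots$ be a chain with kernel $K$, and put $I_j=I(z_j;Z)$. Then
\[
I_0=I(X;Z)\le\tfrac d2\log(1+512/r^2)\le Cd\log(2d/\eta).
\]
Take $\ell=C_0\log(2d/\eta)$, with $C_0$ a large constant, and $t=2P\ell$. Apply Proposition \ref{prop:entropy} to the step from $z_j$ to $z_{j+1}$, so that $D=I_j-I_{j+1}$. By Proposition \ref{prop:transport},
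\[
\sqrt{2D}\,w\le2tD+\frac{w^2}{4t}\le2tD+\frac12I_{j+1}+(d+1)e^{-\ell}.
\]
Since $t\le C\ell^2$, we obtain
\[
I_{j+1}\le C\ell^2(I_j-I_{j+1})+Cde^{-c\ell}.
\]
Iterating,
\[
I_k\le\Big(1-\frac1{1+C\ell^2}\Big)^kI_0+Cde^{-c\ell}\le\frac{\eta^2}2,
\]
provided $C_0$ and the constant in the definition of $k$ are large enough. Let $x_k$ be the $x$-component of $z_k$. By Pinsker's inequality, $\Law(Z,x_k)$ is within $\eta/2$ of $\Law(Z)\otimes\pi$.

\subsubsection{The Metropolis step}

Let $X'\sim\pi$ be the input of Algorithm \ref{alg:thin}, and let $X$ be the state after step 1. Let $\phi_r$ be the density of $r\xi$. On acceptance, $(X',X)$ has density $\min\{\pi(x'),\pi(x)\}\phi_r(x'-x)$. This is at most the density $\pi(x)\phi_r(x'-x)$ of $(Z,X)$.

The total variation distance between the two pairs is therefore at most the rejection probability, which is
\[
\frac12\,\E\int|\pi(x+r\xi)-\pi(x)|\,dx\le\frac r2\,\E_\pi|\nabla U|\le\frac\eta4 .
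\]
So $\Law(X',x_k)$ is within $\eta/4$ of $\Law(Z,x_k)$, and $\Law(Z)$ is within $\eta/4$ of $\pi$. Thus $\TV(\Law(X',x_k),\pi\otimes\pi)\le\eta$, which is the claim. \qed

\subsection{Proof of Theorem \ref{thm:total}}\label{pf:total}

\subsubsection{The cooling schedule}

The mean of $\pi$ lies in the ball of radius $\sqrt B$. By Jensen's inequality and \eqref{eq:meanU}, after step 1 we have $U(0)\le\inf U+d+1$. That step uses $O(d^2\log B)$ queries, and Assumption \ref{ass:crude} continues to hold with the new $B$.

Write $\E_\theta$ for expectation under $\pi_\theta$. The moment $\E_\theta|X|^2$ decreases in $\theta$, so it is at most $B$. Hence the standardised Fisher information of every $\pi_{\theta_j}$ is at most $e^{C\ell}$. Integration by parts and $x\cdot\nabla U(x)\ge U(x)-U(0)$ give
\[
\theta\,\E_\theta|X|^2=d-\E_\theta[X\cdot\nabla U(X)]\le3d .
\]
Let $f(\theta)$ be the logarithm of the normalising constant of $\pi_\theta$. By the Brascamp--Lieb inequality,
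\[
0\le f''(\theta)=\Var_\theta(|X|^2/2)\le\E_\theta|X|^2/\theta\le3d/\theta^2 .
\]

Put $\mu_j=\pi_{\theta_j}$ and $\mu_{-1}=\mathcal N(0,\Id/\theta_0)$. We claim that, for $0\le j\le J$,
\begin{equation}\label{eq:overlap}
\TV(\mu_{j-1},\mu_j)\le\tfrac12\qquad\text{and}\qquad\int(\mu_{j-1}-e\,\mu_j)_+\le14\eta .
\end{equation}

\emph{First stage.} The log-Sobolev inequality for $\mu_0$ gives
\[
\KL(\mu_{-1}\|\mu_0)\le\E_{\mu_{-1}}|\nabla U|^2/(2\theta_0)\le\eta^2 .
\]
Pinsker's inequality gives both parts of \eqref{eq:overlap}.

\emph{Intermediate stages.} Put $\theta=\theta_j$, $\delta=\theta/(p\sqrt d)$ and $g=d\mu_{j-1}/d\mu_j$. By convexity of $f$ and Taylor's theorem,
\[
\log\E_\theta g^p=f(\theta+p\delta)-f(\theta)-p\big(f(\theta+\delta)-f(\theta)\big)\le\frac{(p\delta)^2}2\cdot\frac{3d}{\theta^2}=\frac32 .
\]
Thus $\mu_{j-1}(g>e)\le e^{5/2-p}\le14\eta$. Similarly $\KL(\mu_j\|\mu_{j-1})\le3/(2p^2)$, which gives the total variation bound.

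\emph{Last stage.} Here $d\mu_{J-1}/d\pi\le1/\E_\pi e^{-|X|^2/(2B)}\le e^{1/2}$, which gives both parts.

\subsubsection{Comparison with an ideal run}

Consider an ideal run of Algorithm \ref{alg:full}, in which the output of each call to $Q$ is replaced by an independent exact draw from the current target.

By (F4), each covariance estimate of the ideal run is correct to within a factor of $2$, except with probability $\eta$. By \eqref{eq:overlap} and Lemma \ref{lem:compare}, the resulting $M$ is then adequate for the next target. The initial $M$ is adequate for the same reason.

The starting point of each call is independent of the $M$ in use. Its law is the current target, except for the first call of a stage. In that case, by \eqref{eq:overlap}, its law is at most $e$ times the target once an event of probability $14\eta$ is discarded.

Couple the real and ideal runs maximally, one call at a time. Say that a \emph{failure} occurs if a covariance estimate is inaccurate, a discarded event occurs, or the two runs differ. By Theorem \ref{thm:kernel}, each call is the first failure with probability at most $C\eta$. There are $J+1\le C\sqrt d\,\ell^2$ stages, each with at most $Cd\ell^3$ calls, followed by $N$ further calls. For a large enough exponent in the definition of $\eta$, the probability of any failure is at most $\varepsilon^2/(4d)$.

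\subsubsection{Complexity result}

On the event of no earlier failure, the expected cost of a call is at most $e$ times the bound in Theorem \ref{thm:kernel}. Use the bound $Cd\ell^4$ during learning. The expected number of queries, restricted to the event of no failure, is then at most
\[
T_1=Cd^{5/2}\ell^9+CN\min\{d,\sqrt\tau\}\,\ell^4 .
\]
Let $T_2\le dT_1$ be the same expression with $d$ in place of the minimum, and set the query budget to $2T_2/\varepsilon$. By Markov's inequality, the probability of exceeding it without a failure is at most $\varepsilon/2$. So the output agrees with the ideal one with probability at least $1-\varepsilon$. The expected cost is at most
\[
T_1+\frac{\varepsilon^2}{4d}\cdot\frac{2T_2}\varepsilon\le2T_1 .
\]
Each query requires $O(1)$ matrix--vector products. Forming and factorising the covariance estimates is of lower order. \qed

\subsection{Proof of Corollary \ref{cor:polytope}}\label{pf:polytope}

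Take $U(x)=\max_ia_i\cdot x$, the gauge of $\mathcal P$. If $X\sim\pi$, then $U(X)$ has the Gamma law of shape $d$, and $X/U(X)$ has the cone measure on $\partial\mathcal P$. Hence $\zeta^{1/d}X/U(X)$ is uniform on $\mathcal P$, where $\zeta$ is an independent uniform variable on $[0,1]$. Assumption \ref{ass:crude} holds with $B=R^2d(d+1)$, so Theorem \ref{thm:total} applies.

After learning, let $A$ be the constraint matrix in the preconditioned coordinates, and store $AA^\top$. Let $v'$ be the first $d$ coordinates of the velocity, and maintain the vectors $Ax$ and $Av'$. A query along a flight then costs $O(m)$. A bounce changes $v'$ by a multiple of a row of $A$, so updating $Av'$ also costs $O(m)$. Full products with $A$, costing $O(md)$, are needed only once per step of $K$ and $O(1)$ further times per sample. Each sample needs $\tilde O(d)$ queries and $\tilde O(1)$ steps of $K$, which gives the claim. \qed

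\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

\subsubsection{The targets}

For a large constant $C_1$, put
\[
k=\lceil C_1\log(2Nd)\rceil,\qquad n=\Big\lfloor\frac{\min\{d,\sqrt{\tau_0}\}}{6k}\Big\rfloor,\qquad D=kn,\qquad R^2=4nD .
\]
By hypothesis, $n$ exceeds a large constant. We construct a target on $\R^D$. The remaining $d-D$ coordinates are independent standard Gaussians and play no further role.

Let $\Lambda$ be the multiple of Lebesgue measure that gives mass $n$ to a ball of radius $R$. Place \emph{obstacles} according to a Poisson process of intensity $\Lambda$. Let $\varrho(x)$ be the distance from $x$ to the nearest obstacle, and put
\[
U(x)=|x|^2+g(x),\qquad g(x)=\tfrac12\big(R^2-\varrho(x)^2\big)_+ .
\]
The function $|x|^2/2+g(x)$ is a maximum of convex functions, so $U$ is $1$-strongly convex. The oracle answers using the nearest obstacle, with a fixed rule for ties. Let $\gamma_0=\mathcal N(0,\Id_D/2)$.

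Call two points \emph{separated} if they are at least $\sqrt D/4$ apart. We use two volume estimates.
\begin{itemize}
\item A ball of radius $\sqrt D/4$ has $\gamma_0$-mass at most $(D/16)^{D/2}/\Gamma(D/2+1)\le e^{-D/2}$.
\item The intersection of two balls of radius $R$ with separated centres lies in a ball of squared radius $R^2-D/64$. Its $\Lambda$-mass is at most $ne^{-k/512}\le n/(8Nd)\le1$.
\end{itemize}

Let $A=\gamma_0(\varrho\ge R)$. Then $\E A=e^{-n}$, and the two estimates give
\[
\E A^2\le e^{-2n}(e+e^{n-D/2})\le4e^{-2n}.
\]
By the Paley--Zygmund inequality, $A\ge e^{-n}/2$ with probability at least $1/16$. Call such a configuration \emph{good}. For a good configuration,
\begin{equation}\label{eq:dominated}
\pi\le2e^{n-g}\,\gamma_0 .
\end{equation}

Since $\E_{\gamma_0}e^{|x|^2/2}=2^{D/2}$, Jensen's inequality and \eqref{eq:dominated} give $\E_\pi|X|^2\le D$. Also $|\nabla U(x)|\le2|x|+R$ and $\Sigma_\pi\preceq\Id$. So the full target satisfies Assumption \ref{ass:crude} with $B=2d$, and
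\[
\tau\le d+8D+2R^2\le d+16kn^2\le\tau_0 .
\]

\subsubsection{A test passed by true samples}

Put $R_1=R(1-1/D)$, and call $x$ \emph{free} if $\varrho(x)>R_1$. A point that is not free has $g\ge R^2/(2D)=2n$. By \eqref{eq:dominated}, such points have $\pi$-mass at most $2e^{-n}$.

Say that $N$ points \emph{pass} if they are pairwise separated and at least half of them are free. For a good configuration, an IID sample fails to pass with probability at most $2N^2e^{n-D/2}+4e^{-n}\le1/4$.

Suppose that the algorithm makes at most $T$ queries in expectation on every admissible target. Stop it if it attempts more than $4T$. For a good configuration, its output passes with probability at least $1/4$. Over the random configuration, it passes with probability at least $1/64$. Let $F$ be the number of free outputs if the outputs are pairwise separated, and $0$ otherwise. Then
\begin{equation}\label{eq:free}
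\E F\ge N/128 .
\end{equation}

\subsubsection{What the queries reveal}

A query at $x$ can be answered by growing a ball about $x$ until it meets an obstacle or reaches radius $R$. Reveal this ball to the algorithm. By the strong Markov property, given the past, the obstacles outside the revealed region form a Poisson process of intensity $\Lambda$. The new $\Lambda$-mass revealed by a query is therefore stochastically dominated by $\mathrm{Exp}(1)$. The expected total mass revealed is at most $4T$.

Suppose that the outputs are pairwise separated. Take the ball of radius $R_1$ about each output, which has mass at least $n/4$, and remove the balls about the other outputs. This leaves $N$ disjoint sets, each of mass at least $n/8$.

The expected number of these sets that contain revealed mass above $n/16$ is at most $64T/n$. Any other output is free with conditional probability at most $e^{-n/16}$. Thus
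\[
\E F\le64T/n+Ne^{-n/16}.
\]
Comparison with \eqref{eq:free} gives $T\ge cNn$. \qed

\end{document}
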